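# The Exact Expressivity of Kernel Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Graph Neural Networks (KerGNNs) update each node by comparing its 1-hop subgraph with trainable graph filters. Feng et al. (2022) proved that this kind of aggregation, combined with injective update and readout functions, is strictly stronger than the Weisfeiler-Lehman (1-WL) test. However, their theorem does not say how much stronger it is, or whether graph filters can meet its assumptions. In this paper, we answer both questions. For every depth and walk length, we identify an explicit family of *cone trees* whose homomorphism counts determine which graphs the model distinguishes, and we prove that the model counts no other connected pattern. The same theorem covers the shortest-path, graphlet and WL kernels. We then show that one scalar feature and one two-node filter per layer attain the exact bound on all graphs, for almost all weights, if the layer has an analytic non-polynomial activation and a skip connection. If either component is removed, there is a fixed pair of graphs that 1-WL distinguishes but no choice of width, depth, filters or walk length does.

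---

Message passing neural networks are at most as expressive as the 1-WL test (Xu et al. 2019; Morris et al. 2019). One way around this limit is to let each node read the subgraph induced by itself and its neighbors. Feng et al. (2022) read this subgraph with a random walk kernel. Their Theorem 1 states that, with injective update and readout functions and enough layers, the resulting network separates every pair that 1-WL separates, and also separates a hexagon from two triangles.

That example only requires detecting a triangle. It does not show what longer walks, more layers or other kernels contribute. Besides, the theorem concerns an idealized network that has access to the whole feature map of the kernel, while a KerGNN layer computes finitely many kernel values.

In this paper, we replace the comparison with 1-WL by an exact characterization, and we replace the injectivity assumptions by a concrete layer. **Our main contributions** are the following:

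1. We determine, at every depth, which graphs subgraph-based aggregation distinguishes and exactly which homomorphism counts it determines (Theorem 1). This yields strict hierarchies in depth and walk length, and a complete criterion for subgraph counting.
2. We attain the characterization with one graph filter and seven parameters per layer (Theorem 2). We also show that the layer in Algorithm 1 of Feng et al. does not attain it, and is not even as strong as 1-WL (Theorem 3).
3. We show that multi-hop subgraphs add no countable pattern, and that walks of length $\Theta(n)$ are necessary and sufficient for full expressivity on $n$-node graphs.

## Related Work

### Expressivity

The folklore $k$-WL test corresponds to homomorphism counts from graphs of treewidth at most $k$ (Dvořák 2010; Dell et al. 2018). Roberson (2022) introduced oddomorphisms to prove that such families are maximal, using the graphs of Cai, Fürer, and Immerman (1992), and Neuen (2024) proved maximality for treewidth. Zhang et al. (2024) proposed the maximal family of countable patterns as a measure of GNN expressivity and computed it for several architectures that color node tuples. We adopt their measure.

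For models that color single nodes, Paolino et al. (2024) proved that loopy WL counts fan-cactus graphs, which is a lower bound. Maehara and NT (2024) characterized the distinguishing power of message passing along patterns by the graphs generated from those patterns. Part (a) of our Theorem 1 adapts that principle to kernels. The main new statement is part (b), which excludes every other pattern. The closest result to it is that of Neuen and Seppelt (2026), who showed that closure under weak oddomorphisms is preserved by unrestricted 1-sums. Our families are not closed under 1-sums: their blocks are oriented toward a root, their depth is bounded, and gluing is allowed only at specified nodes.

### Graph Kernels inside GNNs

Cosmo et al. (2021) also proved that a kernel convolution network exceeds 1-WL. Liu et al. (2022) placed a test that reads edges among neighbors strictly between 1-WL and 3-WL. Their test is the case of walk length one below. Kriege (2022) modified random walk kernels to match the WL kernel. Lee et al. (2024) observed that the kernel computed in KerGNNs compares only the endpoints of walks, and proposed a color-matching version that compares all nodes. We characterize both versions and separate them.

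## Background: Graph Kernels

Graphs are finite, simple and undirected, with node labels from a countable set. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$ that respect any labels present in $F$. We denote by $N_v$ the subgraph induced by the neighbors of $v$, and by $G_v$ the subgraph induced by $v$ and its neighbors. The adjacency matrix of $G_v$ is $A_v$.

Let $X$ be the attribute matrix of $G_v$, and let the graph filter $H$ have adjacency matrix $A_H$ and attribute matrix $X_H$. The $P$-step kernel computed by KerGNNs can be written as follows (Lee et al. 2024):

$$K(G_v,H)=\sum_{p=0}^{P}\lambda_p\,\big\langle X^TA_v^pX,\;X_H^TA_H^pX_H\big\rangle. \tag{1}$$

For one-hot attributes, $X^TA_v^pX$ counts walks according to the colors of their endpoints. To treat this kernel and others together, we record which nodes of a pattern have their colors read.

**Definition 1** (Probe). *A probe is a pair $(Q,Z)$, where $Q$ is a connected graph and $Z\subseteq V(Q)$ is its set of read nodes. For a graph $N$ with coloring $c$, and an assignment $z$ of colors to $Z$, let $n(Q,z;N)$ count the homomorphisms $\psi:Q\to N$ with $c\circ\psi|_Z=z$. For a family $\mathcal Q$ of probes, the feature map $\Phi(N,c)$ is the list of all these numbers.*

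| Kernel | Graphs $Q$ | Read nodes $Z$ |
|---|---|---|
| Endpoint walk, Equation 1 | paths with at most $P$ edges | any set of endpoints |
| Color-matching walk | paths with at most $P$ edges | arbitrary |
| WL subtree, $h$ rounds | trees of radius at most $h$ | arbitrary |
| Connected graphlets | connected, at most $k$ nodes | arbitrary |
| Folklore $k$-WL | connected, treewidth at most $k$ | arbitrary |
| Complete invariant | all connected graphs | arbitrary |

*Table 1: Probe families. We allow $P=\infty$.*

In each row, $\Phi$ and the usual feature map of the kernel determine each other. This is the definition for walks. For the other rows it is the standard correspondence with homomorphism counts (Lovász 1967; Dvořák 2010; see Dawar et al. 2021 for colored structures). Since $G_v$ has diameter at most two, the shortest-path kernel, with distance zero included, is equivalent to the case $P=1$.

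## Proposed Framework

In this section, we first define the refinement performed by subgraph-based aggregation and characterize its expressivity. Then we realize it with graph filters. Finally, we compare it with other models and analyze the walk length it needs.

### Kernel Refinement

Following Feng et al., a subgraph-based GNN updates

$$\phi_l(v)=u\big(\phi_{l-1}(v),\,f(\Phi(G_v,\phi_{l-1}))\big),$$

where $\phi_0$ encodes the labels injectively, and applies a readout to the multiset of final features. Distinct features are treated as distinct colors.

**Definition 2** (Kernel refinement). *Let $c_0(v)$ be the label of $v$, and let $c_{l+1}(v)=(c_l(v),\Phi(G_v,c_l))$. We write $G\equiv_L G'$ if the two graphs have the same multiset of colors $c_L$, and $G\equiv_\infty G'$ if this holds for every $L$. The relation $\equiv_L$ determines a graph parameter if equivalent graphs always have the same value.*

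By induction, $\phi_l$ is a function of $c_l$, and the two determine each other when $u$ and $f$ are injective. Thus no $L$-layer subgraph-based GNN separates graphs with $G\equiv_LG'$. If $u$, $f$ and the readout are injective, it separates all other pairs.

### Expressivity of Kernel Refinement

We need two closure properties of the probes. The second extends Roberson's weak oddomorphisms by a condition on read nodes.

**Definition 3** (Admissible family). *A probe $(R,W)$ is an odd image of $(Q,Z)$ if there are a homomorphism $\psi:Q\to R$ and sets $I\subseteq V(Q)$, $D\subseteq E(Q)$ such that:*

- *(O1) every node of $R$ has an odd number of preimages in $I$;*
- *(O2) for every $q\in V(Q)$ and every edge $e$ of $R$ at $\psi(q)$, the number of edges of $D$ at $q$ mapped to $e$ is odd if and only if $q\in I$;*
- *(O3) $I\cap\psi^{-1}(W)\subseteq Z$.*

*A family $\mathcal Q$ is admissible if it contains the one-node probe whose node is read, is closed under odd images, and is hereditary. Hereditary means that with $(Q,Z)$ it contains every $(Q',Z')$ where $Q'$ is a connected induced subgraph of $Q$ and $Z'\subseteq Z\cap V(Q')$.*

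**Lemma 1.** *Every family in Table 1 is admissible.*

The center of a subgraph is adjacent to all its other nodes, so one layer counts cones over probes. Stacking layers glues these cones together.

**Definition 4** (Cone tree). *The family $\mathcal T_0$ consists of a single root node. A member of $\mathcal T_{l+1}$ is obtained from a root by performing the following operation zero or more times: take a new copy of a probe $(Q,Z)\in\mathcal Q$, join the root to every node of $Q$, and identify each node of $Z$ with the root of a new copy of a member of $\mathcal T_l$. We set $\mathcal T_\infty=\bigcup_l\mathcal T_l$. A labeled cone tree may carry labels on its root and on read nodes.*

For $P=0$, these are the rooted trees of depth at most $l$. For general walk kernels, the blocks are fans, that is, cones over paths with at most $P$ edges. With the endpoint kernel, deeper fans hang only from the ends of these paths.

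**Theorem 1.** *Let $\mathcal Q$ be admissible and $L\in\{0,1,\dots,\infty\}$.*

*a) $G\equiv_LG'$ if and only if $\hom(F,G)=\hom(F,G')$ for every labeled cone tree $F\in\mathcal T_L$.*

*b) For an unlabeled graph $F$, the relation $\equiv_L$ determines $\hom(F,\cdot)$ if and only if every component of $F$ belongs to $\mathcal T_L$ for some choice of root. For any other $F$, there are explicit unlabeled graphs $G\equiv_LG'$ with $\hom(F,G)>\hom(F,G')$.*

All proofs are given in the Appendix. For $P\ge1$, cone trees include all trees and the triangle, so Theorem 1 contains the theorem of Feng et al.

### Realization with Graph Filters

We now remove the injectivity assumptions. Fix a finite $P$, nonzero coefficients $\lambda_0,\dots,\lambda_P$, and an injective encoding $\phi_0$ of labels as real numbers. Let $H_\beta$ be the filter with two nodes of attribute $1$ joined by an edge of weight $\beta$. Consider the scalar layer

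$$\begin{aligned}x(v)&=\sigma(\theta_1\phi_{l-1}(v)+\theta_2)+\theta_3\,\sigma(\theta_4\phi_{l-1}(v)+\theta_5),\\ \phi_l(v)&=\theta_6\,\phi_{l-1}(v)+K(G_v,H_\beta),\end{aligned}\tag{2}$$

where $K$ uses the attributes $x$ and each layer has its own parameters. The readout is $\sum_v\sigma(\eta_1\phi_L(v)+\eta_2)$.

**Theorem 2.** *Let $L$ be finite, and let $\sigma:\mathbb R\to\mathbb R$ be analytic and not a polynomial. For almost every parameter vector in $\mathbb R^{7L+2}$, the following holds simultaneously for all graphs $G,G'$: their outputs are equal if and only if $G\equiv_LG'$ for the endpoint walk kernel.*

The proof uses the analytic genericity method of Amir et al. (2023) and Bravo et al. (2024), and likewise assumes exact real arithmetic. Equation 2 adds an activation and a skip connection to the kernel evaluation. Neither can be omitted, however large the network is.

**Theorem 3.** *The following hold for the kernel in Equation 1, for all depths, widths, walk lengths and filters.*

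*a) Suppose that the inputs are functions of the degree, the attributes at layer $l$ are affine in $\phi_{l-1}(v)$, and $\phi_l(v)$ is affine in $\phi_{l-1}(v)$ and the kernel values. There is a fixed pair of unlabeled 55-node graphs, distinguished by 1-WL, on which every such network has equal sums $\sum_v\phi_l(v)$ for all $l$.*

*b) Suppose that arbitrary node-wise functions are allowed before and after each kernel evaluation, but $\phi_1(v)$ depends only on the kernel values at $v$. There is a fixed pair of labeled 8-node graphs, distinguished by 1-WL, on which every such network has equal multisets of features at every layer.*

Algorithm 1 of Feng et al., with their sum readout, falls under both parts. Their theorem is unaffected, but that layer does not inherit its conclusion.

### Comparison with Existing GNNs

Theorem 1 reduces comparisons between models to comparisons between families of patterns.

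**Corollary 1.**

1. *For every admissible family, each additional layer strictly increases expressivity. For both walk kernels and every $L\ge1$, so does each increase of $P$.*
2. *The color-matching kernel with $P=L=2$ separates a pair that the endpoint kernel fails to separate for all $P$ and $L$. Both remain strictly weaker than folklore 2-WL.*
3. *On unlabeled graphs, $\equiv_L$ determines the number of subgraphs isomorphic to $F$ if and only if every loopless homomorphic image of $F$ satisfies the condition in Theorem 1(b). For either walk kernel, $P=2$ already gives every subgraph count that $P=\infty$ gives.*
4. *No isomorphism-invariant kernel on 1-hop subgraphs determines the number of $k$-cycles for any $k\ge4$, at any depth.*

Feng et al. also experiment with $j$-hop subgraphs. Define *multi-hop refinement* by giving each node, in every round, the feature maps of its induced $j$-hop subgraphs for all $j\ge1$. As in their model, the center is not marked.

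**Proposition 1.** *Let $\mathcal Q$ be a walk or WL subtree family, and let $g$ be a finite linear combination of unlabeled homomorphism counts, such as a subgraph count. On unlabeled graphs, multi-hop refinement of unbounded depth determines $g$ if and only if $\equiv_\infty$ does.*

In particular, larger subgraphs do not make six-membered rings countable on general graphs.

### Walk Length Analysis

The layer in Equation 2 takes $O\big((P+1)\sum_v(|V(G_v)|+|E(G_v)|)\big)$ operations once the subgraphs are extracted. The next result determines, up to a constant factor, how large $P$ has to be.

**Proposition 2.** *Consider either walk kernel. On graphs of maximum degree at most $\Delta$, where $\Delta\ge1$, walk length $2\Delta-1$ is as expressive as $P=\infty$ at every depth. For every $P\ge2$, there are two unlabeled graphs on $4P+8$ nodes that one layer with walk length $P+1$ distinguishes, but no number of layers with walk length $P$ does.*

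## Conclusion

In this paper, we have shown that kernel-based aggregation over 1-hop subgraphs counts exactly the cone trees generated by its kernel, with one level of cones per layer. For the kernel used in KerGNNs, a single two-node filter per layer attains this expressivity when it is combined with an analytic non-polynomial activation and a skip connection. Without either component, the model can fail on graphs that 1-WL distinguishes.

## Appendix: Proofs

### Proof of Theorem 1(a)

**Removing the center.** Classify the homomorphisms $Q\to G_v$ by the preimage $J$ of $v$. This gives

$$n(Q,z;G_v)=\sum_J\ \prod_{Q'\text{ component of }Q-J}n(Q',z|_{Z\cap V(Q')};N_v),\tag{3}$$

where $J$ ranges over the independent sets of $Q$ such that $z$ equals $c(v)$ on $J\cap Z$. The term $J=\emptyset$ is $n(Q,z;N_v)$. By heredity, all other terms involve only smaller probes in $\mathcal Q$. By induction on $|V(Q)|$, the lists $\Phi(G_v,c)$ and $\Phi(N_v,c)$ determine each other once $c(v)$ is known. Hence

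$$c_{l+1}(v)\quad\text{and}\quad\big(c_l(v),\Phi(N_v,c_l)\big)\quad\text{determine each other.}\tag{4}$$

**Rooted counts.** For a labeled cone tree $F$ and a node $v$ of $G\sqcup G'$, let $h_F(v)$ count the homomorphisms that send the root to $v$. Let $\mathcal A_l$ be the span of the functions $h_F$ with $F\in\mathcal T_l$. It contains the constants. It is also closed under products, since $h_Fh_{F'}$ is the count for the two trees glued at their roots, or zero if their root labels conflict.

We claim that $\mathcal A_l$ is the space of all functions of $c_l$. This is clear for $l=0$. For $F\in\mathcal T_{l+1}$, the function $h_F$ is a product of an optional label indicator and factors

$$v\mapsto\sum_{\psi:Q\to N_v}\ \prod_{q\in Z}h_{F_q}(\psi(q)),\qquad F_q\in\mathcal T_l.\tag{5}$$

By induction and (4), it is a function of $c_{l+1}$.

Conversely, (5) is linear in each $h_{F_q}$. It therefore stays in $\mathcal A_{l+1}$ when these functions are replaced by indicators of $c_l$-classes. So every coordinate of $\Phi(N_v,c_l)$ lies in $\mathcal A_{l+1}$, and also $\mathcal A_l\subseteq\mathcal A_{l+1}$. By polynomial interpolation on the finite node set, $\mathcal A_{l+1}$ contains the indicators of the level sets of its members, and their products. It thus contains the indicator of every $c_{l+1}$-class, which proves the claim.

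Finally, $\hom(F,G)-\hom(F,G')$ is the value at $h_F$ of the functional $h\mapsto\sum_{v\in G}h(v)-\sum_{v\in G'}h(v)$. This functional vanishes on $\mathcal A_L$ exactly when $G\equiv_LG'$. The case $L=\infty$ follows by taking all finite $L$. ∎

### Proof of Theorem 1(b)

Sufficiency follows from part (a), because homomorphism counts multiply over the components of $F$. For necessity, we first treat connected $F$. Equations between bits are over $\mathbb F_2$. For a vector $a$ and an index set $S$, we write $a(S)=\sum_{i\in S}a_i$. We write $\partial Y$ for the set of edges of $F$ with exactly one end in $Y$, and $E(v)=\partial\{v\}$.

**Step 1: The graphs.** We use the Cai–Fürer–Immerman construction in Roberson's form. For $U\in\mathbb F_2^{V(F)}$, the graph $F_U$ has the nodes $(v,a)$ with $v\in V(F)$, $a\in\mathbb F_2^{E(v)}$ and $a(E(v))=U_v$. Nodes $(v,a)$ and $(w,b)$ are adjacent if $vw\in E(F)$ and $a_{vw}=b_{vw}$.

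Every homomorphism $Q\to F_U$ projects to a homomorphism $\psi:Q\to F$. The lifts $q\mapsto(\psi(q),b^q)$ of a fixed $\psi$ are the solutions of

$$\begin{aligned}(\mathrm N_q)\qquad& b^q(E(\psi(q)))=U_{\psi(q)}&&\text{for }q\in V(Q),\\ (\mathrm E_{qq'})\qquad& b^q_e+b^{q'}_e=0&&\text{for }qq'\in E(Q),\ e=\psi(q)\psi(q').\end{aligned}$$

The system is homogeneous for $U=0$, so $\hom(Q,F_0)\ge\hom(Q,F_U)$ for every $Q$. Suppose that $U(V(F))=1$. If $\psi,I,D$ satisfy (O1) and (O2), then adding the equations indexed by $I$ and $D$ gives $0=1$. Hence

$$\hom(Q,F_0)>\hom(Q,F_U)\quad\text{whenever such }\psi,I,D\text{ exist.}\tag{6}$$

This observation is due to Roberson. It applies to $Q=F$, with $\psi$ the identity, $I=V(F)$ and $D=E(F)$.

Now assume that $F\notin\mathcal T_L$ for every choice of root. We will prove that $F_0\equiv_LF_U$. Since the graphs do not depend on $L$, we may assume that $L$ is finite.

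**Step 2: Good branches.** A block is a maximal 2-connected subgraph or a bridge. A cone over a connected graph is a single block. Therefore a connected rooted graph belongs to $\mathcal T_l$ exactly when both of the following hold:

- Every path from the root uses edges of at most $l$ blocks.
- In each block $B$, the node $v$ nearest to the root is adjacent to all other nodes, and $(B-v,W)\in\mathcal Q$, where $W$ is the set of cut nodes of the graph that lie in $B-v$.

A *branch at $v$* is the node set of a component of $F-v$. A branch $C$ at $v$ is *$l$-good* if $F[C\cup\{v\}]$, rooted at $v$, belongs to $\mathcal T_l$. We use three facts.

- (G1) An $l$-good branch is $(l+1)$-good.
- (G2) If $C$ is an $l$-good branch at $w$ and $x\in C$, then every branch at $x$ that does not contain $w$ is $l$-good.
- (G3) For $l\le L$, every node of $F$ has a branch that is not $l$-good.

The first two follow from the block description. In (G2), the blocks of the smaller branch keep their nearest nodes and their sets $W$. If (G3) failed at $v$, then $F$ rooted at $v$ would belong to $\mathcal T_L$.

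For a node $(v,a)$ of $F_U$ and a branch $C$ at $v$, put $s_C=a(\partial C)+U(C)$. Define the *signature*

$$\tau_l(U,v,a)=\big(v,\ (s_C)_{C\text{ an }l\text{-good branch at }v}\big).$$

We claim that, for $l\le L$, the color $c_l$ is a function of $\tau_l$, and that this function is the same for all $U$.

The claim implies $F_0\equiv_LF_U$. To see this, fix $v$ and a branch $C_0$ at $v$ that is not $L$-good. Flip $a$ on one edge into an $L$-good branch $C$ and on one edge into $C_0$. This preserves $a(E(v))$ and changes only the coordinate $s_C$ of the signature. So all signatures over $v$ occur equally often among the $2^{\deg(v)-1}$ nodes over $v$, whatever $U$ is.

**Step 3: Reduction to linear dependencies.** The claim holds for $l=0$ because the graphs are unlabeled. Suppose it holds for some $l<L$. By (G1) and (4), it suffices to show that $\tau_{l+1}(U,v,a)$ determines $\Phi(N_{(v,a)},\tau_l)$.

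Fix a probe $(Q,Z)\in\mathcal Q$ and a homomorphism $\psi$ from $Q$ to the neighborhood of $v$ in $F$. For every $q\in Z$, fix a signature $(\psi(q),(t_{q,C'})_{C'})$. The lifts of $\psi$ into $N_{(v,a)}$ with these signatures are the solutions of (N), (E) and

$$\begin{aligned}(\mathrm S_q)\qquad&b^q_{v\psi(q)}=a_{v\psi(q)}&&\text{for }q\in V(Q),\\ (\mathrm R_{q,C'})\qquad&b^q(\partial C')=U(C')+t_{q,C'}&&\text{for }q\in Z,\ C'\text{ an }l\text{-good branch at }\psi(q).\end{aligned}$$

The coefficient matrix does not depend on $(U,a)$. The number of solutions therefore depends on $(U,a)$ only through solvability. Call a set of equations a *dependency* if its left sides sum to zero. The system is solvable exactly when the right sides of every dependency sum to zero.

Fix a dependency. Let $Y$ be the symmetric difference of the sets $\{\psi(q)\}$ over its equations $\mathrm N_q$ and the sets $C'$ over its equations $\mathrm R_{q,C'}$. Let $S\subseteq E(v)$ be the symmetric difference of the sets $\{v\psi(q)\}$ over its equations $\mathrm S_q$.

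Substitute a single variable $\xi_e$ for all variables $b^q_e$. The left sides of (N), (E), (S) and (R) become $\xi(\partial\{\psi(q)\})$, $0$, $\xi_{v\psi(q)}$ and $\xi(\partial C')$. Their sum over the dependency vanishes identically, so $\partial Y=S\subseteq E(v)$. Hence $Y\setminus\{v\}$ is a union of branches at $v$.

Apart from the fixed constants $t_{q,C'}$, the right sides sum to

$$a(\partial Y)+U(Y)=\sum_{C\subseteq Y,\ C\text{ a branch at }v}s_C,$$

where we used $a(E(v))+U_v=0$ in the case $v\in Y$. It remains to prove that **every branch at $v$ contained in $Y$ is $(l+1)$-good**.

**Step 4: The branches in a dependency.** Since $Q$ is connected, its image lies in one branch $C$ at $v$. Any two edges from $v$ to $C$ lie on a common cycle, so all these edges belong to one block $B$. Thus $\psi$ maps $Q$ into the connected graph $B-v$.

For $w\in B-v$, call the branch at $w$ that contains $B-w$ *inner*, and call its other branches *outer*. The set $C$ is the disjoint union of $B-v$ and all outer branches.

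*Case 1: some $w\in B-v$ has an $l$-good inner branch.* This branch contains $v$. By (G2), every branch at $v$ other than $C$ is $l$-good. It is therefore enough to show that $C\not\subseteq Y$.

By (G3), $w$ has a branch $C''$ that is not $l$-good, and this branch must be outer. No other node $w'\in B-v$ has an $l$-good inner branch, since (G2) would then make $C''$ $l$-good. Each set used to form $Y$ is thus a single node of $B$, an $l$-good outer branch, or the inner branch at $w$. All these sets are disjoint from $C''$. Since $\emptyset\ne C''\subseteq C$, we get $C\not\subseteq Y$.

*Case 2: no inner branch is $l$-good.* All equations (R) then concern outer branches, so $Y\subseteq C$. We may assume that $Y=C$. Let $I$ and $D$ index the equations (N) and (E) of the dependency. Let $W$ be the set of nodes of $B-v$ that have an outer branch.

- Every node of $B-v$ lies in $Y$ and in no outer branch. This gives (O1) for $\psi:Q\to B-v$.
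- If $e$ is an edge of $B-v$ at $\psi(q)$, then $b^q_e$ occurs only in $\mathrm N_q$ and in the equations $\mathrm E_{qq'}$ with $qq'$ mapped to $e$. Its cancellation gives (O2).
- Let $q\in I$, and let $e$ lead from $\psi(q)$ into an outer branch $C'$. The variable $b^q_e$ occurs in $\mathrm N_q$, and only $\mathrm R_{q,C'}$ can cancel it. This equation must exist, so $q\in Z$ and $C'$ is $l$-good. This gives (O3).

Admissibility now yields $(B-v,W)\in\mathcal Q$. By (O1), every node of $B-v$ has a preimage in $I$. Hence it is adjacent to $v$, and all its outer branches are $l$-good. By Definition 4, $C$ is $(l+1)$-good. This proves the claim, and with (6) it settles the connected case.

**Step 5: Disconnected patterns.** Suppose a component $F'$ of $F$ lies outside $\mathcal T_L$ for every root. Take $G=F'_0\sqcup F$ and $G'=F'_U\sqcup F$ with $U(V(F'))=1$. Then $G\equiv_LG'$. Every component $Q$ of $F$ satisfies $\hom(Q,G)\ge\hom(Q,G')>0$, and the first inequality is strict for $Q=F'$. Multiplying over the components completes the proof. ∎

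### Proof of Lemma 1

All the families contain the one-node probe and are hereditary. For trees, note that radius at most $h$ is equivalent to diameter at most $2h$. Let $(R,W)$ be an odd image of a probe $(Q,Z)$ in the family. We may assume that $R$ has an edge.

**Walks.** By (O1) and (O2), every node of $R$ has degree at most two, and $D$ is nonempty. Split $D$ into maximal subpaths of $Q$, called segments. An end of a segment meets exactly one edge of $D$. By (O2), it lies in $I$ and maps to a node of degree one. So $R$ is a path, say with ends $x$ and $y$.

Conversely, a node of $I$ over $x$ has odd degree in $D$, so it ends a segment. By (O1), an odd number of segment ends lie over $x$. Some segment therefore maps to a walk from $x$ to $y$, and $R$ has no more edges than $Q$.

For each interior node $w$ of $R$, this walk at some point enters $w$ by one edge and leaves by the other. The corresponding node $q$ is interior in $Q$, and it lies in $I$ by (O2). For the endpoint family we have $q\notin Z$, so $w\notin W$ by (O3).

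**WL subtrees.** Suppose that $R$ is not a tree of radius at most $h$. Apply the proof of Theorem 1(b) to $R$, with $L=h$ and the walk family $P=0$, which we have just shown to be admissible. It gives $R_0\equiv_hR_U$ for $U(V(R))=1$. Part (a) then gives $\hom(Q,R_0)=\hom(Q,R_U)$, contradicting (6).

**Other families.** By (O1), $|V(R)|\le|V(Q)|$, which settles graphlets. Conditions (O1) and (O2) say that $\psi$ is a weak oddomorphism. Neuen (2024, proof of Theorem 1.2 in the arXiv version) shows that if a graph of treewidth at most $k$ has a weak oddomorphism to $R$, then $R$ has treewidth at most $k$. The last row of Table 1 is immediate. ∎

### Proof of Theorem 2

For distinct reals $y_1,\dots,y_m$, the functions $(\theta,b)\mapsto\sigma(\theta y_i+b)$ are linearly independent. Indeed, differentiating a relation with coefficients $\alpha_i$ exactly $j$ times in $\theta$ at $\theta=0$ gives $\sigma^{(j)}(b)\sum_i\alpha_iy_i^j=0$. No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant forces all $\alpha_i=0$.

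We show by induction that, for almost all parameters, $\phi_l$ and $c_l$ determine each other across all graphs. For any parameters, $\phi_l$ is a function of $c_l$. Fix parameters of the earlier layers for which distinct colors $i$ of $c_{l-1}$ have distinct values $y_i$ of $\phi_{l-1}$.

Take nodes $v,w$ of any two graphs with $c_l(v)\ne c_l(w)$. The difference $\phi_l(v)-\phi_l(w)$ is analytic in the parameters of layer $l$. We show that it is not identically zero.

If $c_{l-1}(v)\ne c_{l-1}(w)$, the coefficient of $\theta_6$ is nonzero. Otherwise, let $\Gamma_p(i,j)$ be the number of length-$p$ walks from color $i$ to color $j$ in $G_v$, minus the same number in $G_w$. Then $\Gamma_p\ne0$ for some $p\le P$. Since $K(G_v,H_\beta)=2\sum_p\lambda_p\beta^p\,x^TA_v^px$, the coefficient of $\beta^p\theta_3$ in the difference is

$$4\lambda_p\sum_{i,j}\Gamma_p(i,j)\,\sigma(\theta_1y_i+\theta_2)\,\sigma(\theta_4y_j+\theta_5).$$

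Products of two linearly independent families in disjoint variables are linearly independent, so this function is nonzero.

A nonzero analytic function vanishes on a null set, and there are countably many pairs $(v,w)$ up to isomorphism. Fubini's theorem completes the induction.

If $G\not\equiv_LG'$, the difference of the readouts is a nontrivial linear combination of functions $\sigma(\eta_1y+\eta_2)$ with distinct $y$, and the same argument applies. If $G\equiv_LG'$, the readouts are equal. ∎

### Proof of Theorem 3

By Equation 1, each kernel value is a fixed linear combination of the numbers $f^TA_v^pg$, where $f$ and $g$ are attribute coordinates restricted to $G_v$. Put $M_v=A_v+\mathrm{Id}$. By the binomial theorem, it suffices to study $f^TM_v^pg$.

**Part (a).** For $\varepsilon=\pm1$, let $X_\varepsilon=\{x\in\{\pm1\}^6:\prod_ix_i=\varepsilon\}$. The graph $G^\varepsilon$ consists of:

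- a clique on the 32 nodes of $X_\varepsilon$;
- 12 nodes $y_{i,s}$ with $1\le i\le6$ and $s=\pm1$, where $y_{i,s}$ is adjacent to every $x$ with $x_i=s$;
- 11 nodes $t_1,\dots,t_{11}$, where the $j$-th node $y_{i,s}$, in a fixed order, is adjacent to $t_1,\dots,t_{j-1}$.

The clique nodes have degree 37, the nodes $y_{i,s}$ have degrees $16,\dots,27$, and the nodes $t_r$ have degrees $11,\dots,1$. The first round of 1-WL therefore identifies every node outside the clique, and the second reveals the vector $x$ of each clique node. So 1-WL distinguishes the graphs.

Call a function on the nodes of both graphs *quadratic* if it agrees on corresponding nodes outside the cliques, and is given on both cliques by one polynomial in $x$ of degree at most two. Functions of the degree are quadratic, and quadratic functions form a vector space.

Every nonconstant multilinear monomial of degree at most five sums to zero over $X_\varepsilon$. Consequently,

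$$\text{the sum over }X_\varepsilon\text{ of a polynomial of degree at most five does not depend on }\varepsilon.\tag{7}$$

A quadratic function thus has the same sum on both graphs. It remains to prove that $v\mapsto f^TM_v^pg$ is quadratic whenever $f$ and $g$ are.

*At $v=t_r$.* The subgraph avoids the clique, so the two values agree.

*At $v=y_{i,s}$.* The subgraph meets the clique in $X'=\{x:x_i=s\}$, whose 16 nodes have identical rows in $M_v$. The restrictions of $f$ and $g$ to $X'$ therefore enter only through $\sum_{X'}fg$ when $p=0$, and through $\sum_{X'}f$ and $\sum_{X'}g$ when $p\ge1$. The indicator of $X'$ is $(1+sx_i)/2$, so these sums agree by (7).

*At $v=x\in X_\varepsilon$.* For $p=0$, the value is

$$\sum_{u\in X_\varepsilon}f(u)g(u)+\sum_if(y_{i,x_i})g(y_{i,x_i}).$$

This is affine in $x$, with coefficients independent of $\varepsilon$.

For $p\ge1$, rename each clique node $u$ as $w=(u_1x_1,\dots,u_6x_6)\in X_{+1}$, and rename $y_{i,x_i}$ as $i$. Now $w$ is adjacent to $i$ exactly when $w_i=1$. So $M_v$ becomes a matrix $M$ that depends on neither $x$ nor $\varepsilon$. We have

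$$(Mf)_w=\sum_{u\in X_\varepsilon}f(u)+\sum_{i:\,w_i=1}f(y_{i,x_i}),\qquad (Mf)_i=f(y_{i,x_i})+\sum_{u\in X_\varepsilon}\frac{1+x_iu_i}{2}f(u).$$

By (7), these entries are affine in $x$, with coefficients independent of $\varepsilon$. Writing $M^+$ for the pseudoinverse of the symmetric matrix $M$, we get

$$f^TM^pg=(Mf)^TM^+M^{p-1}(Mg).$$

This is a polynomial in $x$ of degree at most two that does not depend on $\varepsilon$. By induction, every feature at every layer is quadratic.

**Part (b).** Take a clique on $X=\{\pm1\}^2$ and four nodes $y_{i,s}$, where $y_{i,s}$ is adjacent to the two nodes $x$ with $x_i=s$. Give the nodes $y_{i,s}$ four distinct labels other than $\pm1$. In $G^\varepsilon$, give $x$ the label $\varepsilon x_1x_2$. The label multisets agree. The unique common neighbor of $y_{1,+1}$ and $y_{2,+1}$ has label $\varepsilon$, so one round of 1-WL distinguishes the graphs.

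Let $\chi$ equal $x_1x_2$ on $X$ and zero elsewhere. Every function of the label has the form $f_0+\varepsilon\alpha\chi$, where $f_0$ is constant on $X$ and neither $f_0$ nor $\alpha$ depends on $\varepsilon$.

The function $\chi$ sums to zero over $X$ and over the neighbors of each $y_{i,s}$. Hence, in every subgraph $G_v$, we have $M_v\chi=0$ and $f_0^T\chi=0$. It follows that

$$(f_0+\varepsilon\alpha\chi)^TM_v^p(g_0+\varepsilon\alpha'\chi)=f_0^TM_v^pg_0+\alpha\alpha'\,\chi^TM_v^p\chi,$$

which does not depend on $\varepsilon$. The first layer thus produces the same features on the same underlying graph, and so do all later layers. ∎

### Proof of Corollary 1

By Theorem 1, a larger family of cone trees gives at least as much expressivity. A connected unlabeled pattern that belongs to one family, and to the other for no choice of root, gives a pair separated only by the first.

1. The path on $2L+2$ nodes belongs to $\mathcal T_{L+1}$ but not to $\mathcal T_L$. The fan over a path with $P+1$ edges belongs to $\mathcal T_1$ for walk length $P+1$. It is a block on $P+3$ nodes, so it is not a cone tree for walk length $P$.

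2. Delete an edge from $K_4$ and attach a leaf to each of the two nodes of degree three. Rooted at one of these nodes, this graph belongs to $\mathcal T_2$ for the color-matching kernel with $P=2$. For any root, one of these two nodes must be the apex of the large block. The other is then an interior path node with a block attached, which the endpoint kernel forbids. For the second statement, cone trees over paths have treewidth at most two, while the 4-cycle has treewidth two and is not a cone tree.

3. The number of copies of $F$ is a linear combination, with all coefficients nonzero, of the homomorphism counts from its loopless homomorphic images (Curticapean et al. 2017). Seppelt (2023, Lemma 4) proves that if homomorphism indistinguishability over a class determines a finite linear combination of counts from pairwise non-isomorphic graphs, then it determines each count with a nonzero coefficient. Theorem 1 now gives the criterion. If some image has a block that is a fan over a path $q_0q_1q_2q_3\cdots$, then identifying $q_0$ with $q_3$ gives an image containing $K_4$. No cone tree over paths contains $K_4$. So if all images satisfy the criterion for $P=\infty$, they satisfy it for $P=2$.

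4. A cycle of length at least four is a block with no node adjacent to all others. Apply item 3 to the last row of Table 1, whose feature map determines every isomorphism-invariant feature map. ∎

### Proof of Proposition 1

Multi-hop refinement includes the 1-hop features, which gives one direction. For the other, let $G\equiv_\infty G'$. Choose $l$ such that $c=c_l$ and $c_{l+1}$ induce the same partition of $G\sqcup G'$.

Nodes of equal color have equal $\Phi(G_v,c)$, and in particular equally many neighbors of each color. The color classes also have equal sizes in the two graphs. Since the probes are trees, counting their homomorphisms one leaf at a time gives $\Phi(G,c)=\Phi(G',c)$.

Add to each graph one node adjacent to all others, and extend $c$ by a new color. The new 1-hop subgraph of an old node $v$ is the cone over $G_v$. Every other subgraph read by multi-hop refinement is the whole cone over $G$ or $G'$. Equation 3 holds for any cone, so nodes of equal color have equal feature maps at every radius. By induction, all multi-hop colors are functions of $c$. The two cones are therefore multi-hop equivalent, and in particular equivalent under $\equiv_\infty$.

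Repeating this step shows that the joins $K_t\vee G$ and $K_t\vee G'$ are multi-hop equivalent for all $t\ge1$. Moreover,

$$\hom(F,K_t\vee G)=\sum_{S\subseteq V(F)}\hom(F[S],K_t)\,\hom(F-S,G)$$

is a polynomial in the integer $t\ge0$, since each first factor is a chromatic polynomial. If multi-hop refinement determines $g$, the polynomials $g(K_t\vee G)$ and $g(K_t\vee G')$ agree for all $t\ge1$. They then agree at $t=0$, so $g(G)=g(G')$. ∎

### Proof of Proposition 2

**Upper bound.** We use the standard dimension argument for automata (Tzeng 1992). By (4), it suffices to compare two colored neighborhoods $N,N'$ with at most $\Delta$ nodes each. Let $A$ be the adjacency matrix of $N\sqcup N'$.

For fixed endpoint colors, the difference of the walk counts has the form $f^TA^pg$. By the Cayley–Hamilton theorem, it vanishes for all $p$ if it vanishes for $p\le2\Delta-1$.

For color matching, let $D_i$ be the diagonal indicator matrix of color $i$. Let $V_p$ be the span of the vectors $D_{i_0}AD_{i_1}\cdots AD_{i_j}\mathbf 1$ with $j\le p$. Then $V_{p+1}=V_0+\sum_iD_iAV_p$, so this increasing chain is constant once two consecutive terms agree. Unless both neighborhoods are empty, its dimensions lie between $1$ and $2\Delta$, so it is constant from $p=2\Delta-1$ on. The differences of walk counts are the values on these vectors of the linear functional "sum over $N$ minus sum over $N'$", which proves the bound.

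**Lower bound.** Put $a=P+1$ and $m=2a+2$. Delete two residues from $\mathbb Z_m$ so that the remaining set $S$ consists of two arcs. For $G$, choose arcs of sizes $a$ and $a$. For $G'$, choose sizes $a-1$ and $a+1$. Each graph has a cycle $(x_i)_{i\in\mathbb Z_m}$ and $m$ hubs $y_i$, where $y_i$ is adjacent exactly to the nodes $x_{i+s}$ with $s\in S$. This gives $4P+8$ nodes.

All arcs have at least two elements. The neighborhood of $x_i$ therefore consists of the nonadjacent nodes $x_{i-1}$ and $x_{i+1}$, two hubs adjacent only to the first, two adjacent only to the second, and $2a-4$ adjacent to both. This is the same in $G$ and $G'$.

The neighborhood of a hub consists of two paths of cycle nodes, whose sizes are those of the arcs. A path on $b$ nodes has

$$w_p(b)=\sum_{\delta\in\{\pm1\}^p}\max\{0,\,b-\rho(\delta)\}$$

walks of length $p$. Here $\rho(\delta)\le p$ is the largest minus the smallest partial sum of $\delta$, including the empty sum.

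For $p\le a-1$, the function $w_p$ is affine on $b\ge a-1$, so $w_p(a-1)+w_p(a+1)=2w_p(a)$. By (4) and induction, every color for walk length $P$ depends only on whether the node is a hub. Hence $G\equiv_\infty G'$ for both walk kernels.

For $p=a$, exactly two sequences have $\rho(\delta)=a$, so $w_a(a-1)+w_a(a+1)=2w_a(a)+2$. After one round with walk length $P+1$, the hubs of $G$ and $G'$ thus have different colors, while their cycle nodes have equal colors. The color multisets differ. ∎
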